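\documentclass{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An inverse-square stability law for optimally coordinated platoons in the optimal velocity model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platoons of $N$ connected and autonomous vehicles (CAVs) that follow their leaders lower the critical sensitivity of the optimal velocity model from $2V'$ to about $2V'/N$. We determine how much lower it can be made. We consider all memoryless, time-invariant laws that compute target speeds from positions, preserve the fundamental diagram, and use no information from the platoon behind. Without inter-platoon communication, the best threshold for linear stability on all ring roads is exactly $2V'/N^2$. An explicit law built from continuous dual Hahn polynomials achieves it. With $V'$ replaced by its supremum, the same threshold gives convergence of the nonlinear model from every initial state, and the criterion extends to unequal platoons and constant delays. If each platoon observes $r$ vehicles of the platoon ahead, the best linear threshold is $2V'/(rN^2)$ up to a factor of four. For unconnected platoons with a known actuator lag $\tau$ and position and velocity feedback, the infimum of stable time headways is $2\tau/N^2$. Finally, for unconnected platoons mixed with identical human drivers of the same sensitivity, the least penetration rate for linear stability tends to one half as the sensitivity tends to zero. Acceleration limits and collision avoidance are not modeled.
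\\\\
Keywords: CAV platoon, communication level, fundamental limit, global stability, mixed autonomy
\end{abstract}

\section{Introduction}

A vehicle needs time to reach the speed that its driver or controller asks for, and this lag can turn small disturbances into stop-and-go waves. The Optimal Velocity Model (OVM) of Bando et al.\ \cite{bando} is the standard car-following (CF) description of this effect. Each vehicle relaxes at a rate $a$, called the sensitivity, toward a speed $V(h)$ determined by its headway $h$. Uniform flow on long rings loses stability when $a<2V'(h)$. The corresponding fact for adaptive cruise control is that an actuator lag $\tau$ requires a time headway of at least $2\tau$ \cite{swaroop}.

Additional information relaxes these limits. Examples include following several predecessors \cite{lenz} and looking at the vehicle behind \cite{nakayama}. Darbha, Konduri and Pagilla \cite{darbha} obtained the time headway $4\tau/(1+r)$ from the positions and velocities of $r$ predecessors, and noted that their bounds may not be tight. Hui and Zhang \cite{single,source} organized the OVM into platoons of $N$ connected and autonomous vehicles (CAVs) whose members follow the platoon leader. Their linear stability criteria in \cite{source} are
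\begin{equation}\label{old}
a>\frac{2NV'(h)}{(N-1)^2+1}\qquad\text{and}\qquad a>\frac{2V'(h)}{N-2t_dV'(h)},
\end{equation}
for unconnected platoons and for front-connected platoons with delay $t_d$, respectively. In both \cite{darbha} and \eqref{old}, the improvement is linear in the number of cooperating vehicles.

For mixed traffic with human-driven vehicles (HDVs), Hayat, Piccoli and Xiang \cite{hayat} computed the critical penetration rate of given driver populations. Other studies optimize the gains of individual automated vehicles \cite{wu,bahavarnia} or the distribution of time gaps \cite{korbmacher}. Limits valid for whole classes of controllers have been derived from Bode-type integrals \cite{seiler,middleton}. To our knowledge, none of these works determines the best stability that a group of $N$ vehicles can achieve. That quantity is needed to settle the question raised in \cite{source}, namely how communication inside a platoon compares in value with communication between platoons.

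In this paper we keep the vehicle dynamics and the fundamental diagram of \cite{source}, and optimize over all memoryless, time-invariant, position-based laws without backward links between platoons. The main result is that the best linear threshold for unconnected platoons is exactly
\[
a=\frac{2V'(h)}{N^2}.
\]
We give a law that achieves it and is globally stable when $a>2\sup V'/N^2$. Observing the leader of the platoon ahead in place of its last vehicle does not lower the threshold. Observing $r$ of its vehicles lowers it by a further factor of order $r$. With a known actuator lag and position and velocity feedback, the same analysis replaces the time headway $2\tau$ by $2\tau/N^2$. For linearized mixed traffic with identical HDVs of the same sensitivity, suitable unconnected platoons stabilize the flow at penetration rates arbitrarily close to one half, whatever the sensitivity. No smaller rate works for all sensitivities.

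Several classical ideas enter the proofs. The lower bound removes a pole from a positive real function, as in Brune's network synthesis \cite{brune}, and is in the spirit of Bode's gain--bandwidth limits \cite{bode}. The optimal platoon uses its internal headways as tuned vibration absorbers \cite{denhartog}. The nonlinear estimate is of Popov type \cite{popov}.

Section \ref{models} defines the class of laws and constructs the optimal one. Section \ref{analysis} contains the stability theorems. Section \ref{mixed} gives examples and treats mixed autonomy, and Section \ref{concl} concludes.

\section{Models for CAV platoons}\label{models}

\subsection{General assumptions}

Consider $m$ platoons of size $N$ on a single-lane ring of length $L$. The positions in platoon $i$ form the vector $x_i=(x_{i,1},\dots,x_{i,N})^T$, where $x_{i,1}$ is the tail and $x_{i,N}$ is the leader. Platoon $i+1$ is ahead of platoon $i$, and $x_{m+1}=x_1+L\one$, where $\one$ is the vector of ones. The optimal velocity function satisfies $V\in C^1(\mathbb R)$, $V'\ge0$ and $k:=\sup V'<\infty$. Unless stated otherwise, the mean headway $h$ satisfies $V'(h)>0$.

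Every vehicle relaxes to a target speed with the same sensitivity $a>0$:
\begin{equation}\label{model}
\ddot x_i=a\,[\,U(x_i,x_{i+1})-\dot x_i\,].
\end{equation}
We call a $C^1$ map $U$ with values in $\mathbb R^N$ an \emph{admissible law of level $r$}, where $1\le r\le N$, if the following hold.
\begin{itemize}
\item[(A1)] $U$ is unchanged when all positions are shifted by the same amount.
\item[(A2)] $U$ depends on at most $r$ fixed components of $x_{i+1}$.
\item[(A3)] For $s$ near $h$ there is a $C^1$ family of formations $\xi(s)\in\mathbb R^N$, with $\xi_1<\dots<\xi_N<\xi_1+Ns$, such that $U(\xi(s),\xi(s)+Ns\one)=V(s)\one$.
\end{itemize}
By (A3), a platoon moving at speed $V(s)$ occupies a length $Ns$. Stability therefore cannot be gained by giving up capacity. Communication inside a platoon is unrestricted and instantaneous.

A law of level one is \emph{unconnected} if the observed component is $x_{i+1,1}$, which the leader can measure on board. Both the no-connection model and the delay-free front-connected model of \cite{source} have level one.

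\subsection{Single platoon: tuning constants}

Throughout the paper, $\mu=\lambda^2+\lambda$. For $N\ge1$ define
\begin{equation}\label{poly}
P(\lambda)=\sum_{l=0}^{N-1}\binom{N-1}{l}\frac{1}{l!\,(l+1)!}\prod_{j=0}^{l-1}\bigl(\mu-j(j+1)\bigr).
\end{equation}
This is a constant multiple of the continuous dual Hahn polynomial $S_{N-1}(x^2;\frac12,\frac12,\frac32)$, with $\ii x=\lambda+\frac12$ and hence $x^2=-\mu-\frac14$. We use two facts from \cite[Section 9.3]{kls}. First, these polynomials are orthogonal for a positive weight on $x>0$. Thus $P$, as a polynomial in $\mu$, has $N-1$ simple zeros $-g_1,\dots,-g_{N-1}$ with $g_j>\frac14$. Second, they satisfy a difference equation, which in our variables is
\begin{equation}\label{diff}
(\lambda+1)(\lambda+2)P(\lambda+1)-\lambda(\lambda-1)P(\lambda-1)=2N(2\lambda+1)P(\lambda).
\end{equation}

\begin{lemma}\label{key}
There are real numbers $\rho_1,\dots,\rho_{N-1}$ such that
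\begin{equation}\label{K}
K_N(\mu):=\frac1\mu+\sum_{j=1}^{N-1}\frac{\rho_j}{\mu+g_j}
=\frac1\lambda-\frac{1+\Theta(\lambda)}{2N},\qquad
\Theta(\lambda)=\frac{(1-\lambda)P(-\lambda)}{(1+\lambda)P(\lambda)}.
\end{equation}
The function $\lambda^{-1}-K_N$ is analytic for $\re\lambda\ge0$, vanishes at infinity, equals $1/N$ at $\lambda=0$, and satisfies
\begin{equation}\label{Kbound}
|\lambda^{-1}-K_N|\le 1/N\qquad(\re\lambda\ge0).
\end{equation}
\end{lemma}

\begin{proof}
The real polynomial $(1+\lambda)P(\lambda)$ has odd degree, and its zeros have real part $-1$ or $-\frac12$. Hence $\Theta$ is analytic for $\re\lambda\ge0$ and has modulus one on the imaginary axis, with $\Theta(0)=1$ and $\Theta(\infty)=-1$. By the maximum principle, $|\Theta|\le1$ for $\re\lambda\ge0$. All the assertions will therefore follow from \eqref{K}.

Let $F(\lambda)=\lambda^{-1}-(1+\Theta(\lambda))/(2N)$. Since $P(-1-\lambda)=P(\lambda)$, we have
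\[
\Theta(\lambda)=-\frac{(\lambda-1)P(\lambda-1)}{(\lambda+1)P(\lambda)},\qquad
\Theta(-1-\lambda)=-\frac{(\lambda+2)P(\lambda+1)}{\lambda P(\lambda)}.
\]
By \eqref{diff}, it follows that
\[
F(\lambda)-F(-1-\lambda)=\frac{2\lambda+1}{\mu}
-\frac{(\lambda+1)(\lambda+2)P(\lambda+1)-\lambda(\lambda-1)P(\lambda-1)}{2N\mu P(\lambda)}=0.
\]
Thus the polynomial $\mu PF$ is invariant under $\lambda\mapsto-1-\lambda$, so it is a real polynomial in $\mu$. Moreover $F(\infty)=0$, and $\mu F\to1$ as $\lambda\to0$. The partial fraction expansion of $F$ in $\mu$ is \eqref{K}.
\end{proof}

\subsection{Multi-platoon: an optimal law with no inter-connection}

Denote the internal headways of platoon $i$ by $h_{i,j}=x_{i,j+1}-x_{i,j}$, $1\le j\le N-1$. Denote its mean headway, including that of its leader, by $s_i=(x_{i+1,1}-x_{i,1})/N$. Choose constants $\theta>0$ and $h_0$ with $0<h_0+\theta V(h)\le h$, and put
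\[
w_i(t)=V\bigl(s_i(t-d_i)\bigr),\qquad \eta_{i,j}=\frac{h_{i,j}-h_0}{\theta},
\]
where $d_i\ge0$ is a constant delay. The \emph{tuned law} assigns the target speeds
\begin{equation}\label{law}
U_{i,1}=w_i+\sum_{j=1}^{N-1}\rho_j(w_i-\eta_{i,j}),\qquad
U_{i,j+1}=U_{i,j}+a\theta g_j\,(w_i-\eta_{i,j}).
\end{equation}
For $d_i=0$ it is admissible and unconnected, with steady internal headways $h_0+\theta V(s)$, and for $N=1$ it is then the OVM. Platoons of different sizes $N_i$ may share the road, each using the constants for its own size.

\begin{remark}
Some restrictions on the class are needed for a positive threshold to exist. Free feedback of a vehicle's own speed in \eqref{model} would simply change $a$. A delay-free link to the platoon behind drives the threshold of \cite{source} to zero as its weight grows.
\end{remark}

\section{Stability analysis}\label{analysis}

An admissible law has the steady solution $x_i=\xi(h)+(iNh+V(h)t)\one$. The linearization about it is
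\begin{equation}\label{lin}
\ddot y_i+a\dot y_i=a(Ay_i+By_{i+1}),
\end{equation}
where $B$ has at most $r$ nonzero columns. Differentiating (A1) and (A3) gives, with $\xi'=\xi'(h)$,
\begin{equation}\label{ident}
(A+B)\one=0,\qquad (A+B)\xi'+NB\one=V'(h)\one.
\end{equation}
Conversely, suppose that real $A,B,\xi'$ satisfy \eqref{ident}, and that $B$ vanishes outside a set of $r$ columns containing the first. Put $\xi^0=(h,2h,\dots,Nh)^T$. Then
\begin{equation}\label{realize}
U=A(x_i-\xi^0)+B(x_{i+1}-\xi^0-Nh\one)+\bigl[V(s_i)-V'(h)(s_i-h)\bigr]\one
\end{equation}
is admissible of level $r$, with $\xi(s)=\xi^0+(s-h)\xi'$, and its linearization is \eqref{lin}.

The characteristic polynomial of \eqref{lin} on the ring is $\prod_{z^m=1}\chi(\lambda,z)$, where
\[
\chi=\det\mathcal M,\qquad \mathcal M(\lambda,z)=(\lambda^2+a\lambda)I-aA-azB.
\]
We call the law \emph{stable} if, for every $m$, this polynomial has a simple zero at the origin and all its other zeros have negative real part. The zero at the origin comes from translation. Let $a_c(N,r)$ be the infimum of the sensitivities for which some admissible law of level $r$ is stable.

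\begin{theorem}\label{lower}
If an admissible law of level $r$ is stable, then
\[
a\ge\frac{2V'(h)}{rN^2}.
\]
\end{theorem}

\begin{proof}
The real polynomial $\chi$ has degree at most $r$ in $z$, and with $n=2N$,
\begin{equation}\label{lead}
\chi(\lambda,z)=\lambda^{n}+Na\,\lambda^{n-1}+(\text{terms of degree at most $n-2$ in }\lambda).
\end{equation}
By \eqref{ident}, $\mathcal M(V'(h)\varepsilon,1+N\varepsilon)(\one+\varepsilon\xi')=O(\varepsilon^2)$. Multiplying by the adjugate matrix gives $\chi(V'(h)\varepsilon,1+N\varepsilon)=O(\varepsilon^2)$, so
\begin{equation}\label{speed}
V'(h)\,\chi_\lambda(0,1)+N\chi_z(0,1)=0.
\end{equation}
The rest of the proof uses only these properties and stability.

We first show that
\begin{equation}\label{nozero}
\chi(\lambda,z)\ne0\qquad\text{for }\re\lambda>0,\ |z|\le1.
\end{equation}
Stability gives this when $z$ is a root of unity. Continuity of the zeros in $\lambda$ extends it to $|z|=1$. By the argument principle, the number of zeros of $\chi(\lambda,\cdot)$ in $|z|<1$ is then constant on $\re\lambda>0$. By \eqref{lead}, this number is zero for large $\lambda$, which proves \eqref{nozero}.

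For $\re\lambda>0$ we can thus write $\chi(\lambda,z)=\chi(\lambda,0)\prod_{j=1}^r(1-\gamma_jz)$ with $|\gamma_j|<1$, allowing $\gamma_j=0$. Hence the rational function
\[
H(\lambda):=1-\frac2r\,\frac{\chi_z(\lambda,1)}{\chi(\lambda,1)}=\frac1r\sum_{j=1}^r\frac{1+\gamma_j}{1-\gamma_j}
\]
has positive real part there. By \eqref{lead}, $H=1+O(\lambda^{-2})$ at infinity. By stability, $\chi(\lambda,1)=\lambda D(\lambda)$, where all zeros of $D$ have negative real part. By \eqref{speed}, the residue of $H$ at the origin is $\beta=2V'(h)/(rN)$. Therefore
\[
H(\lambda)-\frac\beta\lambda=\frac{E(\lambda)}{D(\lambda)}
\]
for a real polynomial $E$. This function is analytic for $\re\lambda\ge0$ and tends to one at infinity. Its real part is nonnegative on the imaginary axis, where $\beta/\lambda$ is purely imaginary. By the minimum principle its real part is positive for $\re\lambda>0$, so $E$ has no zero there. Finally,
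\[
E=D\cdot\bigl(1-\beta\lambda^{-1}+O(\lambda^{-2})\bigr)=\lambda^{n-1}+(Na-\beta)\lambda^{n-2}+\cdots.
\]
The zeros of $E$ sum to $\beta-Na$, and hence $\beta\le Na$.
\end{proof}

The bound holds because no law can change the total damping $Na$ in \eqref{lead}. We now show that the tuned law makes full use of it.

In the constructions we normalize $a=1$. This replaces $t,V,\theta,d_i$ by $at,V/a,a\theta,ad_i$, and we write $\kappa=V'(h)/a$ for the normalized slope. With $v_i=\dot x_{i,1}$, the tuned law becomes
\begin{equation}\label{modal}
\ddot\eta_{i,j}+\dot\eta_{i,j}=g_j(w_i-\eta_{i,j}),\qquad
\dot v_i+v_i=w_i+\sum_j\rho_j(w_i-\eta_{i,j}).
\end{equation}
This is an exponentially stable linear system with input $w_i$. Its transfer function to $v_i$ is $\lambda K_N$, and that to the tail position is $K_N$.

Consider a tuned platoon of size $n$ whose input perturbation is $w=c(\sigma-y_1)$, where $y_1$ is its tail displacement and $\sigma$ is an external signal. The feedback has rank one, so the characteristic polynomial and the transfer function from $\sigma$ to $y_1$ are
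\begin{equation}\label{block}
\Delta_{n,c}=\mu\prod_{j=1}^{n-1}(\mu+g_j)\,(1+cK_n),\qquad
T_{n,c}=\frac{cK_n}{1+cK_n}=1-\frac{\mu}{c}+O(\mu^2).
\end{equation}
Call a real rational function $T(\mu)$ \emph{attenuating} if $T(0)=1$, it has no pole with $\re\lambda\ge0$, and for some $b>0$,
\[
|T|^{-2}\ge1+b(\omega^2+\omega^4)\qquad\text{at }\lambda=\ii\omega,\ \omega\in\mathbb R.
\]
The maximum principle then gives $|T|<1$ for $\re\lambda\ge0$, $\lambda\ne0$.

\begin{lemma}\label{atten}
Let $0<c_0<n/2$.
\begin{enumerate}[(i)]
\item For $0<c\le c_0$, $T_{n,c}$ is attenuating and $\Delta_{n,c}$ has no zero with $\re\lambda\ge0$.
\item For each $J\ge1$ there are $q_1,\dots,q_J>0$, with $S=\sum_j1/q_j$ as small as desired, such that $T_{n,c}R$ is attenuating for all $0<c\le c_0$, where $R=\prod_jq_j/(\mu+q_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{Kbound}, $\re K_n\ge-1/n$ for $\re\lambda\ge0$, $\lambda\ne0$. Hence $1+cK_n$ and $\Delta_{n,c}$ do not vanish there, and $\Delta_{n,c}(0)=c\prod_jg_j\ne0$. On the imaginary axis, $\mu K_n$ is bounded, $|\mu|^2=\omega^2+\omega^4$, and
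\[
|T_{n,c}|^{-2}=1+\frac{c^{-2}+2c^{-1}\re K_n}{|K_n|^2}.
\]
Since $c^{-1}>2/n$, this proves (i). It also shows that $|T_{n,c}|\le|T_{n,c_0}|$ on the axis.

For (ii) it is therefore enough to prove that if $T$ is attenuating with constant $b$, then so is $Tq/(\mu+q)$, with some constant, whenever $q>8/b$. Put $x=\omega^2$ and
\[
Q(x)=\bigl(1+b(x+x^2)\bigr)\bigl((1-x/q)^2+x/q^2\bigr)-1,
\]
so that $|Tq/(\mu+q)|^{-2}\ge1+Q(x)$. For $0\le x\le q/2$ we have $(1-x/q)^2\ge(1+6x/q)^{-1}$, which gives $Q(x)\ge(b-6/q)x/4$. For $x\ge q/2$ we have $Q(x)\ge bx^3/q^2-1\ge bq/8-1>0$. Thus the cubic $Q(x)/x$ is positive on $[0,\infty)$, and $Q(x)\ge b'(x+x^2)$ for some $b'>0$.
\end{proof}

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}[(i)]
\item The tuned law without delay is stable if $a>2V'(h)/N^2$. Consequently
\[
a_c(N,1)=\frac{2V'(h)}{N^2},
\]
and the infimum over unconnected laws has the same value.
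\item Let tuned platoons have arbitrary sizes $N_i$ and constant delays $d_i$ satisfying
\begin{equation}\label{crit}
aN_i\,(N_i-2kd_i)>2k\qquad\text{for every }i,
\end{equation}
and let $h=L/\sum_iN_i$ be arbitrary. For all initial speeds and continuous position histories, every speed in the nonlinear model converges to $V(h)$ and every internal headway converges to $h_0+\theta V(h)$. If $V'(h)>0$, then also $s_i\to h$.
\item Suppose that platoon $i$ satisfies \eqref{crit} and is in steady motion with $s_i=h$ for $t\le0$. For every continuous speed $v_{i+1}$ of the vehicle ahead and every $t_1>0$,
\[
\int_0^{t_1}(v_i-V(h))^2\,dt\le\int_0^{t_1}(v_{i+1}-V(h))^2\,dt.
\]
\item If all platoons have size $N$ and delay $d$, and $aN(N-2V'(h)d)<2V'(h)$, then the tuned law is linearly unstable on all sufficiently long rings.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $c=\kappa/N<N/2$ and $\chi=\Delta_{N,c}(1-zT_{N,c})$. By Lemma \ref{atten}, the only zero with $\re\lambda\ge0$ and $|z|=1$ is $(\lambda,z)=(0,1)$. It is simple by \eqref{block}. Theorem \ref{lower} gives the matching lower bound.

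(ii) Put $u_i=V(s_i)$ and $\delta_i=v_{i+1}-v_i=N_i\dot s_i$, so that $|\dot u_i|\le k|\delta_i|/N_i$. Let $\psi_i$ be the kernel with Laplace transform
\[
\frac{1-e^{-\lambda d_i}\lambda K_{N_i}}{\lambda}
=\frac{1-e^{-\lambda d_i}}{\lambda}+e^{-\lambda d_i}\bigl(\lambda^{-1}-K_{N_i}\bigr).
\]
By Lemma \ref{key}, $\psi_i\in L^1\cap L^2(0,\infty)$, and its transform has modulus at most $d_i+1/N_i$ on the imaginary axis.

Apart from a bounded function supported in $[0,d_i]$, the input $w_i(t)$ equals $u_i(0)+\int_0^{\max(t-d_i,0)}\dot u_i$. System \eqref{modal} is exponentially stable and has static gain one. Hence
\begin{equation}\label{conv}
u_i-v_i=\psi_i*\dot u_i+f_i,
\end{equation}
where $f_i$ is bounded and decays exponentially. Let $\|\cdot\|$ be the norm of $L^2(0,t_1)$. Causality and Plancherel's theorem give
\begin{equation}\label{gain}
\|u_i-v_i\|\le\beta_i\|\delta_i\|+C_i,\qquad
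\beta_i=\frac{k}{N_i}\Bigl(d_i+\frac1{N_i}\Bigr),
\end{equation}
where $C_i=\|f_i\|_{L^2(0,\infty)}$. Condition \eqref{crit} says precisely that $\beta_i<\frac12$.

Let $\Phi(s)=\int_h^s(V(\sigma)-V(h))\,d\sigma$, which is nonnegative, and let $\bar v_i=v_i-V(h)$. Then
\begin{equation}\label{energy}
\frac{d}{dt}N_i\Phi(s_i)=\delta_i\,(u_i-V(h))
=\tfrac12\bigl(\bar v_{i+1}^2-\bar v_i^2\bigr)-\tfrac12\delta_i^2+\delta_i(u_i-v_i).
\end{equation}
Summing around the ring, integrating and using \eqref{gain}, we obtain
\[
\sum_i\bigl(\tfrac12-\beta_i\bigr)\|\delta_i\|^2\le\sum_iN_i\Phi(s_i(0))+\sum_iC_i\|\delta_i\|.
\]
Solutions exist for all time because $V$ is Lipschitz, and this bound does not depend on $t_1$. Hence $\delta_i$ and $\dot u_i$ belong to $L^2(0,\infty)$.

By \eqref{conv}, $u_i-v_i$ also belongs to $L^2(0,\infty)$. Thus $u_{i+1}-u_i$ and its derivative are both square integrable, so $u_{i+1}-u_i\to0$. Since $h$ is a weighted mean of the $s_i$ and $V$ is nondecreasing, $V(h)$ lies between $\min_iu_i$ and $\max_iu_i$. Therefore $u_i\to V(h)$ and $w_i\to V(h)$. Now \eqref{modal} gives $v_i\to V(h)$, $\eta_{i,j}\to V(h)$ and $\dot\eta_{i,j}\to0$. If $V'(h)>0$, monotonicity of $V$ also gives $s_i\to h$.

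(iii) In this case $f_i=0$ and $\Phi(s_i(0))=0$. Integrate \eqref{energy} for this platoon and apply \eqref{gain}.

(iv) With $c=\kappa/N$, the eigenvalues near zero solve $\lambda=c(z-1)e^{-\lambda d}\,\lambda K_N$. By Lemma \ref{key}, $\lambda K_N=1-\lambda/N+O(\lambda^2)$. For $z=e^{\ii\alpha}$, the implicit function theorem gives
\[
\lambda=\ii c\alpha+c\Bigl[c\Bigl(d+\frac1N\Bigr)-\frac12\Bigr]\alpha^2+O(\alpha^3).
\]
The bracket is positive by assumption. Take $\alpha=2\pi/m$ with $m$ large.
\end{proof}

The proof explains the two factors of $N$. Averaging $N$ headways divides the effective slope by $N$, as in \cite{source}. In addition, by \eqref{Kbound}, the tail follows $w_i$ with an effective lag $1/(Na)$, although every single vehicle has lag $1/a$.

\begin{remark}\label{equal}
The linear threshold is also achieved by a law that does not depend on $a$ and has equal steady headways at every density. In \eqref{law} with $d_i=0$, replace $\eta_{i,j}$ by $V(h_{i,j})$ and $a\theta$ by $2/N^2$. The resulting $A$ and $B$ are those of the tuned law with $\theta=1/V'(h)$ and sensitivity $a_*=2V'(h)/N^2$, which is the limiting case $c=N/2$ of \eqref{block}.

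Both roots of $\lambda^2+a\lambda=a\nu$ have negative real part if and only if $a\re\nu+(\im\nu)^2<0$. Letting $c\uparrow N/2$ shows that every eigenvalue $\nu$ of $A+zB$, $|z|=1$, satisfies $a_*\re\nu+(\im\nu)^2\le0$. For $\nu\ne0$, the strict inequality then holds for every $a>a_*$. By \eqref{block}, $\nu=0$ occurs only for $z=1$ and is simple. Hence this law is stable whenever $a>2V'(h)/N^2$. We do not claim global convergence for it.
\end{remark}

We next determine, within a constant factor, what higher communication levels can add.

\begin{theorem}\label{levels}
For $1\le r\le N$,
\[
\frac{2V'(h)}{rN^2}\le a_c(N,r)\le\min\left\{\frac{2V'(h)}{rN(N-r+1)},\ \frac{8V'(h)}{rN^2}\right\}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}, and the case $r=1$ is Theorem \ref{main}. Let $r\ge2$, put $n=N-r+1$, and suppose that $\kappa<rNn/2$. Choose $\varepsilon\in(0,1)$ such that
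\[
\ell:=\frac{N\bigl(\varepsilon+(1-\varepsilon)r\bigr)}{\kappa}>\frac2n.
\]
Choose $c_0\in(1/\ell,n/2)$, and apply Lemma \ref{atten} with $J=r-1$ and $S<\ell-1/c_0$. Define $c\le c_0$ by $1/c+(1-\varepsilon)S=\ell$.

We now specify \eqref{lin}. The rear $n$ vehicles form a tuned platoon, with tail displacement $p_{i,0}=y_{i,1}$. The other $r-1$ vehicles act as relays, with displacements $p_{i,1},\dots,p_{i,r-1}$. Their equations and the input of the tuned platoon are
\[
\ddot p_{i,j}+\dot p_{i,j}=q_j(p_{i+1,j-1}-p_{i,j}),\qquad
w_i=c\bigl(\varepsilon p_{i+1,0}+(1-\varepsilon)p_{i+1,r-1}-p_{i,0}\bigr).
\]
This system is translation invariant and uses $r$ vehicles of the platoon ahead, including its tail. By the choice of $c$, it has the solution
\[
p_{i,j}=(i+j)N+\kappa t-\kappa\sum_{l=1}^j\frac1{q_l},\qquad w_i=\eta_{i,j}=\kappa.
\]
This solution has the form $y_i=\xi'+(iN+\kappa t)\one$. Hence \eqref{ident} holds, and \eqref{realize} gives an admissible law of level $r$.

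Eliminating the relays gives
\[
\chi=\Delta_{n,c}\prod_{j=1}^{r-1}(\mu+q_j)\,\bigl[1-\varepsilon zT_{n,c}-(1-\varepsilon)z^rT_{n,c}R\bigr].
\]
Let $|z|=1$. Both $T_{n,c}$ and $T_{n,c}R$ are attenuating, so $\chi\ne0$ for $\re\lambda\ge0$, $\lambda\ne0$. At $\lambda=0$ the bracket vanishes only if $z=1$, and its derivative in $\lambda$ is then $\ell>0$. The law is therefore stable, which proves the first upper bound.

For the second, apply the first at level $r'=\min\{r,\lceil N/2\rceil\}$ and note that $r'(N-r'+1)\ge rN/4$.
\end{proof}

The same limit holds for the usual cruise control model with actuator lag $\tau$,
\begin{equation}\label{third}
\tau\dddot x_i+\ddot x_i=U(x_i,x_{i+1},\dot x_i,\dot x_{i+1}).
\end{equation}
Here $V(s)=(s-h_0)/t_h$, where $t_h$ is the time headway. A law of level $r$ may use the positions and speeds of $r$ vehicles of the platoon ahead. In (A3) we now require $U(\xi(s),\xi(s)+Ns\one,V(s)\one,V(s)\one)=0$.

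\begin{theorem}\label{lag}
If an admissible law of level $r$ for \eqref{third} is stable, then $t_h\ge2\tau/(rN^2)$. Conversely, if $t_h>2\tau/N^2$, there is a stable unconnected affine law under which every vehicle has steady headway $h_0+t_hv$ at speed $v$.
\end{theorem}

\begin{proof}
Put $a=1/\tau$. Now $\mathcal M=(\lambda^3+a\lambda^2)I-a(A+zB)-a\lambda(A_1+zB_1)$, where $A_1$ and $B_1$ are the velocity gains. Only $r$ columns depend on $z$, and \eqref{lead} holds with $n=3N$. We still have $(A+B)\one=0$, and (A3) gives
\[
(A+B)\xi'+NB\one+V'(h)(A_1+B_1)\one=0.
\]
Thus \eqref{speed} follows as before, and the proof of Theorem \ref{lower} yields $a\ge2/(t_hrN^2)$.

For the converse, choose $a_0$ with $2/(t_hN^2)<a_0<a$. Let $U^0$ be the tuned law for sensitivity $a_0$, with $\theta=t_h$ and no delay, and let $\mathcal M^0$ be its matrix. Set
\[
U=\frac{a_0}{a}\Bigl[\frac{d}{dt}U^0+(a-a_0)(U^0-\dot x_i)\Bigr].
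\]
This is an unconnected affine function of positions and speeds with the required steady states. Its matrix is $\mathcal M=(\lambda+a-a_0)\mathcal M^0$, so it is stable by Theorem \ref{main}(i).
\end{proof}

\begin{remark}
The bounds in \cite{darbha} concern identical forward-looking controllers and hold for every lag up to $\tau$. Theorem \ref{lag} uses a known lag and two-way communication inside each platoon. It controls disturbances from one platoon to the next, and allows amplification inside a platoon.
\end{remark}

\section{Examples and mixed autonomy}\label{mixed}

\subsection{Examples of platooned CAVs}

For $N=2$, formulas \eqref{poly} and \eqref{K} give $g_1=2$ and $\rho_1=1$. For $N=3$ they give $g_{1,2}=5\mp\sqrt{13}$ and $\rho_{1,2}=1\mp1/\sqrt{13}$.

The case $N=2$ is easy to check directly. Let $h_L$ and $h_T$ be the headways of the leader and the tail. The law of Remark \ref{equal} has the same linearization as
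\[
U_{\rm leader}=\tfrac32V(h_L)-\tfrac12V(h_T),\qquad U_{\rm tail}=V(h_L).
\]
Thus the leader looks backward in the manner of \cite{nakayama,source}, and the tail responds to the leader's headway. At the critical value $\kappa=2$, the transfer function of the pair is $(2\mu+2)/(\mu^2+4\mu+2)$, and
\[
|\mu^2+4\mu+2|^2-|2\mu+2|^2=\omega^4(\omega^2-3)^2\qquad(\lambda=\ii\omega).
\]
Table \ref{tab} compares the thresholds without delay.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Platoon size $N$ & 2 & 3 & 4 & 8\\
\hline
No connection, \cite{source} & $2$ & $6/5$ & $4/5$ & $8/25$\\
Front connection, \cite{source} & $1$ & $2/3$ & $1/2$ & $1/4$\\
No connection, tuned law & $1/2$ & $2/9$ & $1/8$ & $1/32$\\
\hline
\end{tabular}
\caption{Stability thresholds for $a/V'(h)$.}\label{tab}
\end{table}

The simulations in \cite{source} use $a=0.6$ and $k=V'(h)=\pi/3$. For these values the no-connection criterion in \eqref{old} first holds at $N=6$, whereas \eqref{crit} without delay already holds at $N=2$. For $N=4$, the front-connected criterion in \eqref{old} allows a delay of about $0.24$\,s, and \eqref{crit} allows about $1.49$\,s.

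\subsection{Mixed autonomy}

Consider $m$ identical unconnected platoons of size $N$ together with $mM$ HDVs, where $M\ge1$ is an integer. The HDVs follow the OVM with the same $a$ and $V$, and may be placed between the platoons in any way. Each platoon observes the vehicle directly ahead of it. As before, stability means linear stability for every $m$.

\begin{theorem}\label{half}
\leavevmode
\begin{enumerate}[(i)]
\item If $M<N$ and $a>2V'(h)/(N^2-M^2)$, then some admissible unconnected law makes the mixed traffic stable for every placement of the HDVs.
\item If an admissible unconnected law makes the mixed traffic stable, then
\[
\frac{N}{N+M}\ge\frac12-\frac34\sqrt{\frac{a}{V'(h)}}.
\]
\end{enumerate}
Consequently, the infimum of the stabilizing penetration rates $N/(N+M)$, over all $N$, $M$ and admissible unconnected laws, is at most $\frac12$ and tends to $\frac12$ as $a/V'(h)\to0$.
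\end{theorem}

\begin{proof}
Normalize $a=1$. For an unconnected law, $B=\mathbf b\,e_1^T$ for some vector $\mathbf b$, and the platoon has transfer function $G(\mu)=e_1^T(\mu I-A)^{-1}\mathbf b$. An HDV has transfer function $\kappa/(\mu+\kappa)$. The ring is a cyclic cascade of these blocks, so its characteristic polynomial is $\chi_0^m-\chi_1^m$, where
\[
\chi_0=(\mu+\kappa)^M\det(\mu I-A),\qquad
\chi_1=\kappa^Me_1^T\operatorname{adj}(\mu I-A)\,\mathbf b.
\]
As in \cite{hayat}, it does not depend on the order. We may therefore put $M$ HDVs behind each platoon. Each such group follows an admissible unconnected law of size $N+M$, with $\chi=\chi_0-z\chi_1$.

(i) Put $n=N-M$. The assumption says that $(N+M)/\kappa>2/n$. By Lemma \ref{atten} with $J=M$, there is an attenuating function $T=T_{n,c}R$ with $c<n/2$ and $1/c+S=(N+M)/\kappa$. Set
\[
G(\mu)=T(\mu)(1+\mu/\kappa)^M.
\]
Then $G(0)=1$ and $G'(0)=-N/\kappa$. Over the denominator $\Delta_{n,c}\prod_j(\mu+q_j)$, which has degree $N$ in $\mu$, the numerator of $G$ has degree at most $N-1$.

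The companion form gives a real realization $G=\mathbf c^T(\mu I-A)^{-1}\mathbf b$ in which $\det(\mu I-A)$ equals this denominator. Since $\mathbf c^T(-A^{-1}\mathbf b)=1$, we can choose a basis in which $\mathbf c=e_1$ and $-A^{-1}\mathbf b=\one$. Put $B=\mathbf b\,e_1^T$ and $\xi'=\kappa A^{-1}\one$. Then $\xi'_1=\kappa G'(0)=-N$, so \eqref{ident} holds and \eqref{realize} gives an admissible unconnected law.

For this law $\chi=\chi_0(1-zT)$, and $\chi_0$ has no zero with $\re\lambda\ge0$. Since $T$ is attenuating and $T'(0)\ne0$, the mixed traffic is stable.

(ii) Regard $T=\chi_1/\chi_0$ as a function of $\lambda$. By \eqref{nozero}, $\chi_0\ne0$ and $|T|<1$ for $\re\lambda>0$. Stability gives $\chi_\lambda(0,1)\ne0$. Equation \eqref{speed}, with $N+M$ in place of $N$, then gives $\chi_0(0)=\chi_1(0)\ne0$ and $T'(0)=-(N+M)/\kappa$. Thus
\[
T(\lambda)=\frac{\prod_\zeta(1-\lambda/\zeta)}{\prod_p(1-\lambda/p)},
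\]
where $\zeta$ runs over the zeros of $\chi_1$, of which there are at most $2N-2$, and $p$ runs over those of $\chi_0$.

Replace each $\zeta$ with $\re\zeta>0$ by $-\bar\zeta$, and call the result $\widetilde T$. This preserves the modulus on the imaginary axis, so $|\widetilde T|<1$ for $\re\lambda>0$. It also gives $-\widetilde T'(0)\le-T'(0)$. Hence $\varphi=-\log\widetilde T$ is analytic with positive real part for $\re\lambda>0$, is real on the positive axis, and satisfies $\varphi(0)=0$ and $\varphi'(0)\le(N+M)/\kappa$.

By Harnack's inequality, $\varphi(x)/x$ is nonincreasing for $x>0$. By Carath\'eodory's inequality, the coefficient of $u^2$ in the expansion of $\varphi\bigl(x\frac{1+u}{1-u}\bigr)$ on the unit disk has modulus at most $2\varphi(x)$. Substituting $u=\tanh(t/2)$, we obtain
\begin{equation}\label{second}
\frac{d^2}{dt^2}\varphi(xe^t)\Big|_{t=0}\le\varphi(x)\le\frac{(N+M)x}{\kappa}.
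\end{equation}

We now bound the left side from below, factor by factor. For $\re y\ge0$ and $y\ne0$,
\[
\re\frac{d^2}{dt^2}\log(1+ye^t)\Big|_{t=0}=\re\frac1{2+y+y^{-1}}\in\Bigl[0,\frac12\Bigr].
\]
So each factor in the denominator of $\widetilde T$ contributes at least zero, and the numerator contributes at least $-(N-1)$ in total. Take $x=\sqrt\kappa$ and put $\epsilon=\kappa^{-1/2}$. Each of the $M$ factors $\lambda^2+\lambda+\kappa$ of $\chi_0$ equals $xe^t(2x\cosh t+1)$ at $\lambda=xe^t$, and contributes $2/(2+\epsilon)\ge1-\epsilon/2$. Therefore \eqref{second} implies
\[
M(1-\epsilon/2)-(N-1)\le(N+M)\epsilon.
\]
Hence $M-N\le\frac32\epsilon(N+M)$, which is (ii).

For the last assertion, combine (ii) with (i) for $M=N-1$ and $N\to\infty$.
\end{proof}

\section{Conclusions}\label{concl}

We have optimized the multi-platoon model of Hui and Zhang over all memoryless, time-invariant, position-based laws that preserve the fundamental diagram and have no backward links between platoons. Without inter-platoon communication, the critical sensitivity is exactly $2V'(h)/N^2$. The tuned law achieves this value, and its linear criterion at the steepest slope also guarantees global convergence, including with unequal platoons and constant delays.

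These results quantify the preference for intra-platoon communication expressed in \cite{source}. The largest stabilizable ratio $V'(h)/a$ is quadratic in the platoon size and, up to a constant factor, linear in the number of vehicles observed in the platoon ahead. At the optimum it makes no difference which single vehicle is observed. The relative benefit of observing several vehicles, however, does not fade as the platoons grow.

Several questions remain open. For $r>1$ our bounds differ by a factor of at most $\min\{4,N/(N-r+1)\}$, and the exact penetration threshold at a fixed sensitivity is not determined. The constructions in Theorems \ref{levels} and \ref{half} are proved stable only for the linearized dynamics. They may use large gains, and the second uses knowledge of the HDV model. None of our theorems includes acceleration limits or guarantees collision avoidance. It would be valuable to know how much of the quadratic gain survives these constraints, and delays inside the platoon.

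\end{document}
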